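# The price of competition in the target-decoy search strategy, and false discovery rate control that avoids it

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

**Motivation:** In a concatenated target-decoy search (TDS), a correct identification is discarded whenever a decoy outscores it. A larger decoy database therefore sharpens the estimate of the false discovery rate (FDR) but destroys more identifications. We ask how large the decoy database should be, and whether rigorous FDR control requires this trade-off.

**Result:** We compare procedures with the best fixed score threshold on $n$ spectra, in a smooth model with unknown score distributions. In the worst case, an equal-size concatenated search loses on the order of $n$ correct identifications. The best decoy-to-target ratio has order $n^{-1/2}$, and the loss is then of order $\sqrt n$. No FDR-controlling use of the output of a concatenated search does better. We then remove the competition: every spectrum keeps its best target match, and we count all the decoys that outscore that match. With this count the usual threshold rule fails to control the FDR, whatever constant is added. A step-down rule controls it in finite samples, for any decoy ratio and without calibrated scores. In the smooth model its expected loss stays bounded as $n$ grows.

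## 1 INTRODUCTION

A database search scores each tandem mass spectrum against many candidate peptides, at most one of which is correct. In the concatenated TDS (Elias and Gygi, 2007), decoy peptides are added to the database, and only the winning candidate of each spectrum is kept. Let $N_{tar}(x)$ and $N_{dec}(x)$ be the numbers of target and decoy winners scoring at least $x$. Suppose that an incorrect match is $r$ times as likely to be a decoy as a target. He et al. (2015) proved that the threshold

$$t=\min\left\{x \,\middle|\, \frac{N_{dec}(x)+1}{rN_{tar}(x)}\le\alpha\right\} \tag{1}$$

controls the FDR at level $\alpha$. Barber and Candès (2015) obtained the same rule independently, and Rajchert and Keich (2022) showed that the $+1$ cannot be usefully reduced at common levels.

The theorem holds for every $r$ and gives no reason to prefer one value. Yet $r$ matters. A small $r$ makes the estimate noisy, and no list shorter than $1/(r\alpha)$ can be reported. A large $r$ has a different cost, which comes from the probability space of He et al.: incorrect candidates have random scores, so they can displace a correct candidate. Each added decoy is another chance for this to happen.

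Keich et al. (2015) drew attention to these lost identifications. Their mix-max procedure avoids the loss, but it needs calibrated scores and its guarantee is asymptotic (Keich and Noble, 2018). Averaging over several decoy databases reduces the noise (Keich and Noble, 2017; Keich et al., 2019), but it keeps the loss of one competition, and we know of no finite-sample proof for it. Rigorous methods with many decoys (Emery et al., 2020; Lee et al., 2026) concern null hypotheses that are fixed in advance. Here, whether an identification is incorrect depends on its own random score. Small decoy databases have been studied empirically, in proteomics (Kim et al., 2019) and in record linkage (Robach et al., 2025). To our knowledge, the smallest loss that competition allows has not been determined.

In this work we determine that loss up to constant factors, together with the decoy ratio that attains it. We also give a procedure with finite-sample FDR control that does not pay it. We first construct the procedure and then compare it with every possible use of a concatenated search.

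## 2 THEORETICAL ANALYSIS

### 2.1 Identifications and leading decoys

Each of $n$ spectra has a finite or infinite list of candidates, sorted by decreasing score. There are no ties. At most one candidate of a spectrum is correct, and it is a target. We condition on all the scores and on which candidates are correct, so the scores are arbitrary and need not be comparable between spectra. The remaining randomness is the vector $\omega$ of target/decoy labels.

*Label Assumption. The labels of the incorrect candidates are independent, and each is a decoy with probability $r/(1+r)$.*

This is the Equal Chance and Independence Assumptions of He et al., applied to candidates instead of winners. A weaker form is given in the Supplementary Information.

The **identification** of a spectrum is its best-scoring target candidate, if it has one. A **leading decoy** is a decoy that outscores every target candidate of its own spectrum. A spectrum may have several leading decoys, and almost surely it has finitely many. Among matches scoring at least $x$, let

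- $T(x)$ be the number of identifications,
- $V(x)$ be the number of incorrect identifications,
- $D(x)$ be the number of leading decoys.

The false discovery proportion (FDP) of a list is the fraction of its members that are incorrect, and is zero for the empty list. The FDR is its expectation.

For a leading decoy $e$, let $\omega^e$ be $\omega$ with $e$ relabelled as a target. A superscript $e$ marks quantities computed from $\omega^e$.

*Lemma 1. For every incorrect candidate $e$ and every function $F\ge0$ of the labels,*

$$E[\mathbb 1(e\text{ is an identification})\,F(\omega)]=\frac1r\,E[\mathbb 1(e\text{ is a leading decoy})\,F(\omega^e)]. \tag{2}$$

*If $e$ is a leading decoy, then $T^e(x)\ge T(x)$ and $D^e(x)\le D(x)$ for all $x$. Both are equalities when $x$ exceeds the score of $e$.*

Proof. Both events in Eq. (2) require all the candidates above $e$ in its spectrum to be decoys, and they differ only in the label of $e$. Conditioning on the other labels gives Eq. (2). Relabelling $e$ makes it the identification of its spectrum, in place of a lower one or of none. It also removes $e$, and the leading decoys below it in that spectrum, from the decoy count. Nothing else changes. ■

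### 2.2 FDR estimation

Leading decoys estimate the errors in the list that a search of the target database alone would produce. No estimate of the proportion of unidentifiable spectra is needed.

*Theorem 1 (Estimation without competition). For every fixed $x$,*

$$E[D(x)]=rE[V(x)]\qquad\text{and}\qquad E\left[\frac{V(x)}{\max\{T(x),1\}}\right]\le E\left[\frac{D(x)}{r\max\{T(x),1\}}\right].$$

Proof. Sum Eq. (2) over the incorrect candidates scoring at least $x$. The choice $F=1$ gives the equality. The choice $F=1/\max\{T(x),1\}$ gives the inequality, because $T^e(x)\ge T(x)$. ■

### 2.3 FDR control

It is tempting to put $D$ and $T$ into Eq. (1). This does not work, and a larger constant does not repair it.

*Proposition 1. Let $r=1$. For every $\alpha\in(0,1)$ and $b\ge0$, there is a configuration with at most two candidates per spectrum for which the threshold $\min\{x\mid [D(x)+b]/T(x)\le\alpha\}$ has FDR greater than $\alpha$.*

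The proof is in the Supplementary Information. The difficulty is that the labels now decide which later candidates are counted. This destroys the symmetry behind the backward martingale proof of Eq. (1). We therefore scan from the top and stop at the first violation.

**Step-down rule.** Fix an integer $k\ge1/(r\alpha)$, the length of the shortest list one is willing to report. Merge the identifications and the leading decoys by decreasing score. Go down this list and stop at the first point where

$$\frac{D+1}{r\max\{T,k\}}>\alpha, \tag{3}$$

or at the end of the list if there is no such point. If $T\ge k$ there, report these $T$ identifications. Otherwise report nothing.

*Theorem 2 (Control without competition). Under the Label Assumption, the step-down rule has FDR at most $\alpha$, for every $r>0$ and every configuration of scores.*

Proof. Let $\sigma$ be the score at which the scan stops, with $\sigma=-\infty$ if Eq. (3) never holds. Put $R=\max\{T(\sigma),k\}$. The FDP is at most $V(\sigma)/R$.

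Eq. (3) is false at the start, since $k\ge1/(r\alpha)$. It can become true only at a leading decoy, and it is false just before that decoy. Hence, whether or not $\sigma$ is finite,

$$D(\sigma)\le r\alpha R. \tag{4}$$

Let $e$ be a leading decoy. If $e$ scores below $\sigma$, relabelling it changes nothing up to the stopping point, so the scan of $\omega^e$ does not reach $e$. If $e$ scores at least $\sigma$, Lemma 1 shows that Eq. (3) can hold for $\omega^e$ only where it holds for $\omega$. Thus $\sigma^e\le\sigma$ and $R^e\ge R$.

Apply Eq. (2) with $F=\mathbb 1(e\text{ scores at least }\sigma)/R$ and sum over $e$. This gives

$$E\left[\frac{V(\sigma)}R\right]=\frac1rE\left[\sum_{e\text{ leading}}\frac{\mathbb 1(e\text{ scores at least }\sigma^e)}{R^e}\right]\le\frac1rE\left[\frac{D(\sigma)}R\right]\le\alpha.\ \blacksquare$$

Decoys affect only where the list is cut, never which peptide a spectrum receives. When $r\ge1/\alpha$ one may take $k=1$, so lists of any length can be reported.

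### 2.4 The price of competition

To count lost identifications we need a model for the scores. Replace each score by a position $a\in(0,1)$, with better scores at smaller positions. Given a function $\ell:[0,1]\to[0,1]$, the spectra are independent and each has three independent components:

- incorrect target candidates, forming a Poisson process of intensity $\ell(a)/(1-a)$;
- decoys, forming a Poisson process of intensity $r\ell(a)/(1-a)$;
- at most one correct candidate, arriving with hazard rate $[1-\ell(a)]/(1-a)$.

The position of the identification is then uniform on $(0,1)$. An identification at $a$ is incorrect with probability $\ell(a)$, so $\ell$ is the local FDR. It is unknown to the procedures. The Label Assumption holds by the marking property of Poisson processes.

Put $v(a)=\int_0^a\ell$. Fix $0<\alpha\le0.1$ and $0<\eta\le\min\{4\alpha,1/4\}$. Let $\mathcal M$ be the class of differentiable $\ell$ such that

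$$\eta\le\ell'\le1/\eta,\qquad v(a_*)=\alpha a_*\ \text{ for some }a_*\in[\eta,1-\eta].$$

An oracle that knows $\ell$ reports all the identifications up to $a_*$. Its FDR is at most $\alpha$, and it makes $n(1-\alpha)a_*$ correct identifications on average. We define

$$\mathrm{Loss}=n(1-\alpha)a_*-E[\text{number of correct identifications reported}].$$

Below, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\eta$.

*Theorem 3 (Attainable loss). The following hold for every $\ell\in\mathcal M$.*

*(a) Let $1/(r\alpha)\le k\le\eta n/4$ and $B=1+1/r+n\exp[-ckr/(1+r)]$. The step-down rule satisfies*

$$\mathrm{Loss}\le CB,\qquad E[(FDP-\alpha)^2]\le CB/n.$$

*(b) The concatenated TDS with Eq. (1) satisfies $\mathrm{Loss}\le C(rn+1/r)$.*

*Theorem 4 (Unavoidable loss). Fix $n$ and $r>0$. Consider any procedure, possibly randomized, that sees only the position and label of each winner of a concatenated search and reports some of the target winners. If its FDR is at most $\alpha$ throughout $\mathcal M$, then for some $\ell\in\mathcal M$,*

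$$\mathrm{Loss}\ge c\min\{n,rn\}+c\min\{n,1/r\}-C,\qquad E[(FDP-\alpha)^2]\ge c\min\left\{1,\frac1{rn}\right\}.$$

*For procedures that see the identifications and all leading decoys, and report some of the identifications, the same bounds hold without the term $c\min\{n,rn\}$.*

Both proofs are in the Supplementary Information. Since $\min\{n,rn\}+\min\{n,1/r\}\ge\sqrt n$, they give the following worst-case orders as $n\to\infty$.

| Search and rule | Decoy ratio | Loss |
|---|---|---|
| Concatenated, best possible rule | any fixed $r$ | order $n$ |
| Concatenated, best possible rule and ratio | $r\asymp n^{-1/2}$ | order $\sqrt n$ |
| Step-down rule, $k=\lceil\sqrt n\rceil$ | any fixed $r$ | bounded |

Eq. (1) attains the first two rows, so the loss is caused by the competition and not by the threshold rule. The second row has a further cost: its FDP has root mean square error of order at least $n^{-1/4}$ in the worst case. The step-down rule has bounded loss and an error of order $n^{-1/2}$ at the same time. By the last part of Theorem 4, its term $1/r$ cannot be improved for small $r$ using the same data.

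## 3 WORKED EXAMPLE

We have not analysed experimental data. The following constructed example shows how the rule operates. Take $\alpha=0.1$, $r=20$ and $k=1$, so that the scan continues while $D+1\le2\max\{T,1\}$.

| Spectrum | Score of identification | Scores of leading decoys |
|---|---|---|
| 1 | 90 | none |
| 2 | 80 | 85 |
| 3 | 70 | none |
| 4 | 60 | 75, 65 |
| 5 | 20 | 55, 50, 45, 40, 35, 30 |

The scan stops at score 35, where $D=8$ and $T=4$, and it reports spectra 1 to 4. A concatenated search with the same decoys loses spectra 2 and 4. With $r=1$, Eq. (1) can report nothing, because it needs at least ten identifications.

In the model of Section 2.4, a correct identification within the oracle's list is displaced with probability at most $r\int_0^{a_*}\ell(a)(1-a)^{-1}da\le r\alpha a_*/(1-a_*)$. For $r=1$, $\alpha=0.01$ and $a_*=1/2$, this is at most 1%. The practical gain is therefore modest with equal-size databases and strict levels. It is greater when many decoys are wanted, as in small data sets.

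## 4 DISCUSSION

The concatenated TDS uses decoys both to measure the error and to filter the list. Theorem 4 shows that this coupling costs order $\sqrt n$ identifications, however the search is tuned. Theorems 2 and 3 show that the coupling is unnecessary. The extra information required is the list of decoys that outscore each best target.

There are three limitations. First, the Label Assumption concerns lower-ranked candidates as well as winners, and it excludes redundant spectra that share an incorrect candidate (see Lin et al., 2022). Second, the scan can stop early if leading decoys are frequent at the very top of the list. The parameter $k$ guards against this, and it must be chosen before the labels are seen. Third, Theorems 3 and 4 assume that all spectra have the same null score distribution, although Theorems 1 and 2 do not. With poorly calibrated scores, competition may improve the ranking, and we do not claim that the step-down rule always reports more. Theorem 2 does permit any recalibration computed from the scores without their labels.

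## REFERENCES

Barber, R.F. and Candès, E.J. (2015) Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 43, 2055–2085.

Elias, J.E. and Gygi, S.P. (2007) Target-decoy search strategy for increased confidence in large-scale protein identifications by mass spectrometry. *Nat. Methods*, 4, 207–214.

Emery, K., Hasam, S., Noble, W.S. and Keich, U. (2020) Multiple competition-based FDR control and its application to peptide detection. *RECOMB*.

Foster, D.P. and Stine, R.A. (2008) α-investing: a procedure for sequential control of expected false discoveries. *J. R. Stat. Soc. B*, 70, 429–444.

Gavrilov, Y., Benjamini, Y. and Sarkar, S.K. (2009) An adaptive step-down procedure with proven FDR control under independence. *Ann. Statist.*, 37, 619–629.

He, K., Fu, Y., et al. (2015) A theoretical foundation of the target-decoy search strategy for false discovery rate control in proteomics. arXiv:1501.00537.

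Javanmard, A. and Montanari, A. (2018) Online rules for control of false discovery rate and false discovery exceedance. *Ann. Statist.*, 46, 526–554.

Keich, U., Kertesz-Farkas, A. and Noble, W.S. (2015) Improved false discovery rate estimation procedure for shotgun proteomics. *J. Proteome Res.*, 14, 3148–3161.

Keich, U. and Noble, W.S. (2017) Progressive calibration and averaging for tandem mass spectrometry statistical confidence estimation: why settle for a single decoy? *RECOMB*.

Keich, U. and Noble, W.S. (2018) Controlling the FDR in imperfect matches to an incomplete database. *J. Amer. Statist. Assoc.*, 113, 973–982.

Keich, U., Tamura, K. and Noble, W.S. (2019) Averaging strategy to reduce variability in target-decoy estimates of false discovery rate. *J. Proteome Res.*, 18, 585–593.

Kim, H., Lee, S. and Park, H. (2019) Target-small decoy search strategy for false discovery rate estimation. *BMC Bioinformatics*, 20, 438.

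Lee, J., Barber, R.F., Samworth, R.J. and Ren, Z. (2026) Compound p-values for competition-based testing. arXiv:2610.20411.

Lin, A., Short, T., Noble, W.S. and Keich, U. (2022) Improving peptide-level mass spectrometry analysis via double competition. *J. Proteome Res.*, 21.

Massart, P. (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18, 1269–1283.

Rajchert, A. and Keich, U. (2022) Controlling the false discovery rate via competition: is the +1 needed? arXiv:2204.13248.

Ramdas, A., Zrnic, T., Wainwright, M.J. and Jordan, M.I. (2018) SAFFRON: an adaptive algorithm for online control of the false discovery rate. *ICML*.

Robach, K., Hof, M.H. and van de Wiel, M.A. (2025) False discovery estimation in record linkage. arXiv:2503.20627.

# Supplementary Information

## Section 1 | Proofs

We use the inequality of Massart (1990): for the empirical distribution function $F_n$ of $n$ independent draws from $F$, $P(\|F_n-F\|_\infty>u)\le2e^{-2nu^2}$. It implies

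$$E\|F_n-F\|_\infty^2\le1/n. \tag{S1}$$

In the model of Section 2.4 we write $\Lambda(a)=\int_0^a\ell(u)(1-u)^{-1}du$.

### Proof of Proposition 1

Let $N$ be large and $s=\lceil3N(1-\alpha)/\alpha\rceil$. In order of decreasing score, with the candidates of each spectrum consecutive, take five blocks:

1. $s$ spectra with only a correct candidate;
2. $6N$ spectra with one incorrect candidate;
3. $4N$ spectra with two incorrect candidates;
4. $s$ spectra with only a correct candidate;
5. $6N$ spectra with one incorrect candidate.

A spectrum in block 2 or 5 adds $(1,0)$ or $(0,1)$ to $(V,D)$, with equal probabilities. A spectrum in block 3 adds $(1,0)$, $(1,1)$ or $(0,2)$, with probabilities $\frac12,\frac14,\frac14$. Each of these three blocks thus adds $3N$ on average to both $V$ and $D$.

Index the counts by the number of spectra passed. Put $X=V-D$ and $Y=D-\alpha T$, and let $t_1,t_2$ be the ends of blocks 2 and 4. Up to $O(1)$, the mean of $Y$ is linear on each block. Its values at the five block ends are $3N(1-\alpha)$ times $-1,0,1,0,1$. Also $E[T(t_j)]=3jN/\alpha+O(1)$ for $j=1,2$.

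The rule cuts at the last point $\tau$ where $Y\le-b$. This inequality holds at the end of block 1, so $T(\tau)\ge s$. Except with probability exponentially small in $N$, it fails at the end of block 5. The entry after $\tau$ is then a decoy, so $-b-1<Y(\tau)\le-b$, and

$$FDP-\alpha=\frac{X(\tau)+Y(\tau)}{T(\tau)}=\frac{X(\tau)}{T(\tau)}+O(1/N). \tag{S2}$$

Divide the increments of $X$ over blocks 2 and 3, and the variable $-Y(t_2)$, by $\sqrt N$. They converge jointly to a centred Gaussian vector $(\xi_1,\xi_2,\zeta)$ with $\mathrm{Var}\,\zeta>0$.

If $Y(t_2)\le-b$, then $\tau=t_2+o_P(N)$ by the law of large numbers. Suppose instead that $Y(t_2)>-b$. Then $Y>-b$ throughout block 4. In block 5, $Y$ has positive drift and falls only $O_P(1)$ below $Y(t_2)$. The variable $Y(t_2)$ lies within $O_P(1)$ of $-b$ with vanishing probability. Hence in this case $\tau=t_1+o_P(N)$.

By Kolmogorov's inequality, replacing $\tau$ by the corresponding $t_j$ changes $X$ by $o_P(\sqrt N)$. By Doob's inequality, $\max|X|/\sqrt N$ is bounded in $L^2$, so we may take expectations in Eq. (S2):

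$$\sqrt N(FDR-\alpha)\to E\left[\frac\alpha3\xi_1\mathbb 1(\zeta<0)+\frac\alpha6(\xi_1+\xi_2)\mathbb 1(\zeta>0)\right]=\frac\alpha6\,\frac{\mathrm{Cov}(\xi_2-\xi_1,\zeta)}{\sqrt{2\pi\mathrm{Var}\,\zeta}}.$$

For one spectrum, the covariance of its contributions to $V-D$ and $\alpha V-D$ is $(1+\alpha)/2$ in block 2 and $1+\alpha/2$ in block 3. Therefore $\mathrm{Cov}(\xi_2-\xi_1,\zeta)=(4+2\alpha)-(3+3\alpha)=1-\alpha>0$. The FDR exceeds $\alpha$ for all large $N$. ■

### A more general form of Theorem 2

Suppose the candidate lists are finite, and each candidate $e$ has a weight $w_e\in(0,\infty]$ fixed before the labels are drawn. Replace the Label Assumption by the following condition. For every incorrect $e$ of finite weight,

$$P(e\text{ is a target}\mid\cdot)\le w_e\,P(e\text{ is a decoy}\mid\cdot), \tag{S3}$$

where we condition on the labels in all other spectra and on all the candidates above $e$ in its own spectrum being decoys.

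Scan the merged list, keeping the total weight $W$ of the leading decoys taken and the number $T$ of identifications taken. Before taking the next entry $e$, stop if $W+w_e>\alpha\max\{T,k\}$. Report the identifications taken if $T\ge k$. With $w_e=1/r$ this is the step-down rule.

*Theorem 2′. Under Eq. (S3), this rule has FDR at most $\alpha$.*

Proof. Let $W$, $T$ and $V$ denote the final values, and put $R=\max\{T,k\}$. By construction $W\le\alpha R$.

Whether an entry $e$ is taken depends only on its weight and on the entries above it. Suppose the leading decoy $e$ is taken. Every entry of the merged list of $\omega^e$ is also an entry for $\omega$. Just before each such entry, the running $W$ is no larger and the running $T$ is no smaller than for $\omega$. By induction down the list, each such entry that is taken for $\omega$ is taken for $\omega^e$. The identifications taken for $\omega^e$ therefore include $e$ and all those taken for $\omega$ from other spectra. Hence $R^e\ge R$.

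The merged list of $\omega^e$ is determined by the conditioning in Eq. (S3). Consequently

$$FDR\le E\left[\frac VR\right]\le E\left[\sum_{e\text{ leading, taken}}\frac{w_e}{R^e}\right]\le E\left[\frac WR\right]\le\alpha.\ \blacksquare$$

*Remark.* Suppose spectrum $i$ has exactly $L_i$ target and $L_i'$ decoy candidates. Suppose the labels of its incorrect candidates are arranged uniformly at random, independently between spectra. Then Eq. (S3) holds with weight $L_i/(L_i'-g)$ for its $(g+1)$-th candidate, taken as $\infty$ when $g\ge L_i'$. Fixed candidate numbers and spectrum-specific decoy ratios are thus covered exactly.

### Proof of Theorem 3

We treat the two parts together. For (a), put $\chi=0$, and let $T,V,D$ count the matches of Section 2.1 up to position $a$.

For (b), put $\chi=1$, and let $T,V,D$ count target winners, incorrect target winners and decoy winners. We apply the step-down rule to these counts with $k=\lfloor\eta n/4\rfloor$. Any list that it reports satisfies the inequality in Eq. (1), by Eq. (4), so it is contained in the list given by Eq. (1). We may assume $r\le1$ and $k\ge1/(r\alpha)$, since otherwise (b) follows from $\mathrm{Loss}\le n$.

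In both cases define

$$B=1+1/r+\chi rn+n\exp[-ckr/(1+r)].$$

For (b), $B\le C(rn+1/r)$. It thus suffices to bound the loss of the step-down rule by $CB$. Note that $rn\ge1$.

Put $\ell_*=\ell(a_*)$, $a_0=\eta^3/4$ and $a_1=1-\eta/2$. Let $\tau$ be the first position where Eq. (3) holds, with $\tau=1$ if there is none, and let $\tau'=\min\{\tau,a_1\}$.

The function $v(a)/a=\int_0^1\ell(au)\,du$ increases at rate at least $\eta/2$. Hence $v(a)-\alpha a$ has the sign of $a-a_*$, and

$$|v(a)-\alpha a|\ge\tfrac\eta2\,a|a-a_*|. \tag{S4}$$

From $\ell'\ge\eta$ and $a_*\ge\eta$ we also have $\ell_*-\alpha\ge\eta^2/2$ and $\alpha-\ell(0)\ge\eta^2/2$.

**Step 1: martingales.** Let $U(a)$ be the number of spectra with no target candidate before $a$ when $\chi=0$, and with no candidate at all before $a$ when $\chi=1$. In their joint natural filtration, the counting processes $T$, $V$ and $D$ have intensities

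$$\frac U{1-a},\qquad\frac{\ell U}{1-a},\qquad\frac{r\ell U}{1-a},$$

and $\tau'$ is a stopping time. Moreover $E[U(a)]=n(1-a)e^{-\chi r\Lambda(a)}$, and $\Lambda(a_1)\le\log(2/\eta)$.

Put $\Xi=\sup_{a\le a_1}\left(|T(a)-na|+|D(a)/r-nv(a)|\right)$. The martingale parts of $T$ and $D/r$ have second moments at most $n$ and $n/r$ at $a_1$. Their compensators differ from $na$ and $nv(a)$ by at most $C\sup_{a\le a_1}|U(a)-n(1-a)|$. Doob's inequality and Eq. (S1) give

$$E[\Xi^2]\le C(n+n/r+\chi r^2n^2)\le CnB. \tag{S5}$$

**Step 2: stopping very early is unlikely.** Put $\gamma=\eta^2/4$. Since $\ell'\le1/\eta$, we have $\ell\le\alpha-\gamma$ on $[0,a_0]$. Set

$$\varepsilon=\gamma/4,\qquad\lambda=\varepsilon/(1+r),\qquad\mu=r\lambda(\alpha-\gamma/2).$$

On $[0,a_0]$,

$$r\ell(e^\lambda-1)\le r\lambda(\alpha-\gamma)(1+\varepsilon)\le\mu(1-\varepsilon)\le1-e^{-\mu}.$$

So $\exp(\lambda D-\mu T)$ is a supermartingale on that interval. When Eq. (3) holds, $\lambda D-\mu T\ge\lambda(r\gamma k/2-1)$. The maximal inequality for nonnegative supermartingales gives

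$$P(\tau\le a_0)\le\exp\left[1-\frac{\gamma^2kr}{8(1+r)}\right]\le CB/n, \tag{S6}$$

where we take $c=\gamma^2/8$ in the definition of $B$.

**Step 3: the scan stops near $a_*$.** If $a_0<\tau<a_*$, then $D(\tau)/r+1/r>\alpha T(\tau)$, and therefore $n[\alpha\tau-v(\tau)]\le2\Xi+1/r$.

If $a_*<a<\tau'$, Eq. (3) fails at $a$. Since $k\le na$, we get $D(a)/r\le\alpha(na+\Xi)$, and therefore $n[v(a)-\alpha a]\le2\Xi$.

By Eq. (S4), $|\tau'-a_*|\le C(\Xi+1/r)/n$ whenever $\tau>a_0$. With Eqs. (S5) and (S6), this yields

$$nE[(\tau'-a_*)^2]\le CB. \tag{S7}$$

Let $A$ be the event that $\tau\le a_1$ and $T(\tau')\ge\eta n/4$. Outside $A$, either $|\tau'-a_*|\ge\eta/2$ or $\Xi\ge\eta n/4$. By Chebyshev's inequality,

$$P(A^c)\le CB/n. \tag{S8}$$

On $A$ we have $T(\tau)\ge k$, so the list is reported. Eqs. (3) and (4) then give

$$0\le\alpha T(\tau)-D(\tau)/r\le1/r\quad\text{on }A. \tag{S9}$$

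**Step 4: counting correct identifications.** From now on, $T,V,D$ are evaluated at $\tau'$. Optional stopping gives $E[V]=E[D]/r$. By Eqs. (S8) and (S9),

$$E[V-\alpha T]\ge-CB. \tag{S10}$$

Optional stopping also gives

$$G:=E[\ell_*T-V]=E\int_0^{\tau'}[\ell_*-\ell(a)]\frac{U(a)}{1-a}\,da.$$

With $a_*$ in place of $\tau'$, the right side would be

$$n\int_0^{a_*}(\ell_*-\ell)e^{-\chi r\Lambda}\,da\ \ge\ na_*(\ell_*-\alpha)-C\chi rn.$$

On $[0,a_1]$ the integrand defining $G$ is at most $2n|a-a_*|/\eta^2$ in absolute value. Moving the endpoint from $a_*$ to $\tau'$ therefore costs at most $n\eta^{-2}E[(\tau'-a_*)^2]$. By Eq. (S7),

$$G\ge na_*(\ell_*-\alpha)-CB. \tag{S11}$$

Adding Eqs. (S10) and (S11) and dividing by $\ell_*-\alpha\ge\eta^2/2$ gives $E[T]\ge na_*-CB$. Hence

$$E[T-V]=(1-\ell_*)E[T]+G\ge n(1-\alpha)a_*-CB.$$

The number of correct identifications reported is at least $T-V-n\mathbb 1(A^c)$. By Eq. (S8), $\mathrm{Loss}\le CB$.

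**Step 5: the FDP in part (a).** The process $V-D/r$ is a martingale, and its second moment at $\tau'$ is $E[V]+E[D]/r^2\le n(1+1/r)$. On $A$, Eq. (S9) gives

$$|FDP-\alpha|\le\frac{4(|V-D/r|+1/r)}{\eta n}.$$

Together with Eq. (S8) and $rn\ge1$, this proves $E[(FDP-\alpha)^2]\le CB/n$. ■

### Proof of Theorem 4

We use the functions $\ell(a)=2\theta a$ with $2\alpha\le\theta\le4\alpha$. They belong to $\mathcal M$, with $v(a)=\theta a^2$ and $a_*=\alpha/\theta\in[1/4,1/2]$.

**Step 1: a statistic that determines the FDR.** Let $R$ be the length of the reported list. Let $y\in[0,2]$ be twice the mean position of its members, with $y=0$ for the empty list.

Condition on the data and on the procedure's randomization. A target winner at $a$ is then incorrect with probability $2\theta a$. So the conditional mean of the FDP is $\theta y$, and that of the number of correct identifications is $R(1-\theta y)$. FDR control means

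$$E[y]\le a_*. \tag{S12}$$

Note that $1-\theta y\ge1/5$.

**Step 2: a bound on the length of the list.** Let $nF_n(a)$ be the number of target winners at positions at most $a$. The mean of $F_n(a)$ is $F(a)=\int_0^{\min\{a,1\}}e^{-r\Lambda(u)}du\le a$. For $z>0$ define

$$q_n(z)=\frac2z\int_0^zF_n=\frac2n\sum_{\text{target winners}}\left(1-\frac{a_i}z\right)_+,\qquad q(z)=\frac2z\int_0^zF\le z,$$

and put $q_n(0)=q(0)=0$. For a nonempty list, the sum of $1-a_i/y$ over its members equals $R/2$. Hence

$$R\le nq_n(y). \tag{S13}$$

**Step 3: the effect of competition.** For $a\ge1/16$,

$$a-F(a)\ge\tfrac1{32}\left[1-e^{-r\Lambda(1/32)}\right]\ge c\min\{r,1\}.$$

It follows that $q(z)\le z-c\min\{r,1\}$ for $z\ge1/8$. We also have the identity

$$z(1-\theta z)=(1-\alpha)a_*+(1-2\alpha)(z-a_*)-\theta(z-a_*)^2.$$

For $z<1/8$, half of the quadratic term is already at least $\theta/128$. Combining the two ranges, and reducing $c$, we obtain for all $z\in[0,2]$

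$$q(z)(1-\theta z)\le(1-\alpha)a_*+(1-2\alpha)(z-a_*)-\tfrac\theta2(z-a_*)^2-c\min\{r,1\}. \tag{S14}$$

**Step 4: sampling fluctuations.** Put $Z=q_n-q$ and $\Delta=\|F_n-F\|_\infty$. Then $|Z|\le2\Delta$, and $|Z'(z)|\le4\Delta/z$ for almost every $z>0$. Use the second bound when $z\ge1/8$ and the first when $z<1/8$. In both cases $|Z(z)-Z(a_*)|\le32\Delta|z-a_*|$. Therefore

$$Z(z)(1-\theta z)\le(1-\alpha)Z(a_*)+33\Delta|z-a_*|\le(1-\alpha)Z(a_*)+\frac\theta4(z-a_*)^2+\frac{33^2\Delta^2}\theta. \tag{S15}$$

Here $E[Z(a_*)]=0$. Also $E[\Delta^2]\le1/n$, by Eq. (S1) with the decoy winners placed at position 3.

Add Eqs. (S14) and (S15) at $z=y$ and take expectations. Using Eqs. (S12) and (S13),

$$\mathrm{Loss}\ge\frac\theta4\,nE[(y-a_*)^2]+cn\min\{r,1\}-C. \tag{S16}$$

By Jensen's inequality,

$$E[(FDP-\alpha)^2]\ge\theta^2E[(y-a_*)^2]. \tag{S17}$$

**Step 5: the statistic $y$ cannot track $a_*$.** We use Le Cam's two-point argument. Put $\delta=\min\{1,(rn)^{-1/2}\}$, $\theta_0=2\alpha$ and $\theta_1=2\alpha(1+\delta)$. The two values of $a_*$ differ by at least $\delta/4$.

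In both models the total hazard of a target match is $1/(1-a)$. Only the decoy hazard differs, by the factor $1+\delta$. Let $m$ be the expected number of observed decoys per spectrum under $\theta_0$, so that $m\le rv(1)\le r$. The Kullback–Leibler divergence of the second data distribution from the first is

$$nm[\delta-\log(1+\delta)]\le nr\delta^2/2\le1/2.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. The statistic $y$ is computed without knowledge of $\theta$, and it cannot lie at distance less than $\delta/8$ from both values of $a_*$. In at least one of the models, therefore, $P(|y-a_*|\ge\delta/8)\ge1/4$, and

$$E[(y-a_*)^2]\ge\delta^2/256.$$

Substituting this into Eqs. (S16) and (S17) proves the first statement.

For procedures that see the identifications and all leading decoys, replace target winners by identifications throughout. Now $F(a)=\min\{a,1\}$, so the term $c\min\{r,1\}$ is absent from Eqs. (S14) and (S16). In Step 5, $m=rv(1)\le r$. The rest of the proof is unchanged. ■

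## Section 2 | Connections with multiple testing methods

The step-down rule can be read as an alpha-investing rule (Foster and Stine, 2008). Each candidate reached by the scan is a test of level $1/(1+r)$. A decoy costs $1/r$, and a target earns $\alpha$ once $k$ targets have been found.

The FDR theorems for such rules by Javanmard and Montanari (2018) and Ramdas et al. (2018) require that an extra discovery never lower the level of a later test. That condition fails here, because an identification switches off the remaining candidates of its spectrum. Lemma 1 supplies a substitute: the cumulative counts are monotone, although the individual tests are not. The device of changing one outcome and comparing the numbers of discoveries comes from that literature and from the step-down analysis of Gavrilov et al. (2009).
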